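\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\sffamily\mdseries\upshape}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{bound}{Bound}
\newtheorem{fact}{Fact}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}

\newcommand{\p}{{\rm P}}
\newcommand{\e}{{\rm E}}

\title{A short proof of the information inequality for the BSSC channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the inequality that Jog and Nair established for the
binary skew-symmetric broadcast channel. The proof is self-contained and applies
to every discrete memoryless broadcast channel with a binary input. It replaces
the analysis of local maxima in earlier proofs by a comparison with Z-channels,
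which follows from the concavity of the geometric mean.
\end{abstract}

\section{Introduction}

In a two-receiver broadcast channel \cite{cov72}, one input $X$ carries a private
message to each of two receivers $Y_1,Y_2$. The standard inner bound on the
capacity region is the following.

\begin{bound}
\label{bd:inner}
\cite{mar79} For any $(U,V,W) \to X \to (Y_1,Y_2)$, one can achieve all rate
pairs with
\begin{align*}
R_1 &\leq I(U,W;Y_1), \qquad R_2 \leq I(V,W;Y_2), \\
R_1+R_2 &\leq \min\{I(W;Y_1),I(W;Y_2)\} + I(U;Y_1|W) + I(V;Y_2|W) - I(U;V|W).
\end{align*}
\end{bound}

A much studied test case is the binary skew-symmetric channel (BSSC). On input
$0$ it outputs a fair bit $Y_1$ and $Y_2=0$; on input $1$ it outputs $Y_1=1$ and
a fair bit $Y_2$. Nair and Wang \cite{naw08} conjectured the inequality below for
this channel, and deduced from it that the largest sum rate in
Bound~\ref{bd:inner} is $0.3616\ldots$, whereas the outer bound of \cite{nae07}
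allows $0.3725\ldots$. The case of independent $U,V$ goes back to Hajek and
Pursley \cite{hap79}. Jog and Nair \cite{jon09} proved the conjecture, and Nair,
Wang and Geng \cite{nwg10} extended it to all binary input channels (see also
\cite{gjnw13}). Later work on Bound~\ref{bd:inner} is reviewed in \cite{hll26}.

\begin{theorem}
\label{th:main}
\cite{jon09,nwg10} Let $X$ be binary and let $Y_1,Y_2$ have finite alphabets. If
$(U,V) \to X \to (Y_1,Y_2)$ is a Markov chain, then
$$ I(U;Y_1)+I(V;Y_2)-I(U;V) \leq \max\{I(X;Y_1),\, I(X;Y_2)\}. $$
In particular, this holds for the BSSC under every input distribution.
\end{theorem}

The proofs in \cite{jon09,nwg10} use the cardinality bound of Gohari and
Anantharam \cite{goa09} to reach two cases, $X=U\land V$ and $X=U\oplus V$. These
cases were revisited in \cite{gea10,gna12}, and \cite{gna12} has a direct
argument for the second. For $X=U\land V$, every proof known to us examines the
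local maxima of the left side. This takes first and second derivative conditions,
separate arguments for distributions with zero entries and, for a general
channel, an approximation by channels with positive transition probabilities.
(The sharper cardinality bound of \cite{agn19} also rests on perturbations, and
it concerns the concave envelope over input distributions.)

Our proof needs none of these steps. It runs as follows.
\begin{enumerate}
\item We reduce to binary $U,V$ with $X=f(U,V)$, by maximizing a convex function
over a polytope. This reduction is known \cite{goa09,jon09}; we include a proof.
\item For $X=U\land V$ we compare each receiver with a Z-channel. Of any two such
Z-channels one is a degraded version of the other, so the chain rule finishes the
argument. This is the main new step.
\item For $X=U\oplus V$ we maximize a convex function over a square, at whose
corners $U$ or $V$ is constant.
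\end{enumerate}

\section{Main}

Logarithms are to base $2$. Write
$$ F = I(U;Y_1)+I(V;Y_2)-I(U;V). $$
Fix the channel and $p=\p(X=1)$, and with them the right side of
Theorem~\ref{th:main}. We assume $0<p<1$, since otherwise $F \leq 0$. We also take
$U,V$ to have finite alphabets. Nothing is lost, because $I(U;Y_1)$ and $I(V;Y_2)$
are suprema over finite quantizations, and quantizing cannot increase $I(U;V)$.

\begin{fact}
\label{fa:det}
It is enough to prove Theorem~\ref{th:main} when $X=f(U,V)$.
\end{fact}
\begin{proof}
Let $S=(S_{uv})$ be an array of bits, independent of $(U,V)$, with
$\p(S_{uv}=1)=\p(X=1|U=u,V=v)$. We may realize $X$ as $S_{UV}$, which is a
function of $U$ and $(V,S)$. Replacing $V$ by $(V,S)$ preserves $I(U;V)$ and does
not decrease $I(V;Y_2)$.
\end{proof}

\begin{claim}
\label{cl:card}
It is enough to prove Theorem~\ref{th:main} when $X=f(U,V)$ and $U,V$ are binary.
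\end{claim}
\begin{proof}
Start from $X=f(U,V)$. Keep $p(v,x|u)$ fixed, and let the distribution $q$ of $U$
range over the polytope
$$ \Big\{ q \geq 0 \;:\; \sum_u q(u)\,p(x|u)=\p(X=x) \ \text{ for } x=0,1 \Big\}. $$
The relation $X=f(U,V)$ and the distribution of $X$ are preserved. In
$$ F = H(Y_1)+H(Y_2)-H(Y_1|U)-H(Y_2|V)-I(U;V) $$
the first two terms are constant. Conditional entropy is concave in the joint
distribution, and $I(U;V)$ is concave in $q$ because $p(v|u)$ is fixed. So $F$ is
convex in $q$ and is largest at a vertex. As there are two equality constraints,
a vertex has at most two nonzero coordinates. Thus $U$ can be made binary. Now do
the same for $V$, keeping $p(u,x|v)$ fixed; $U$ stays binary.
\end{proof}

\begin{remark}
Fact~\ref{fa:det} is standard \cite{hap79,goa09}. The proof of
Claim~\ref{cl:card} is the perturbation argument of \cite{goa09,jon09}, restated
in terms of convexity.
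\end{remark}

\begin{observation}
\label{ob:cases}
A nonconstant $f:\{0,1\}^2\to\{0,1\}$ either takes some value exactly once or
takes each value twice. We may relabel $U$, $V$ and also $X$, since the channel
is arbitrary. The first alternative then becomes $X=U\land V$, and the second
becomes $X=U$, $X=V$ or $X=U\oplus V$. If $X=U$, data processing gives
$I(V;Y_2)\leq I(V;U)$, so $F\leq I(X;Y_1)$. The case $X=V$ is symmetric. Two cases
remain.
\end{observation}

\subsection{Case 1: $X=U\land V$}

For $\epsilon\in[0,1]$ let $Z_\epsilon=X\land N_\epsilon$, where $N_\epsilon$ is a
Bernoulli$(\epsilon)$ bit independent of $(U,V,X)$. This is the output of a
Z-channel. If $\epsilon\leq\delta$, then $Z_\epsilon$ is a degraded version of
$Z_\delta$: retain an output $1$ with probability $\epsilon/\delta$.

\begin{claim}
\label{cl:z}
Let $U\to X\to Y$ be a Markov chain in which $U,X$ are bits with $X\leq U$ and $Y$
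has a finite alphabet. Then for some $\epsilon\in[0,1]$,
$$ I(U;Y)\leq I(U;Z_\epsilon) \qquad\text{and}\qquad
   I(X;Z_\epsilon|U)\leq I(X;Y|U). $$
\end{claim}
\begin{proof}
Let $Q_0,Q_1$ be the distributions of $Y$ given $X=0,1$, and put
$Q_t=(1-t)Q_0+tQ_1$. For $t\in[0,1]$ define
$$ \phi(t)=H(Q_t)-(1-t)H(Q_0)-tH(Q_1), \qquad
   G(t)=\prod_{y:\,Q_0(y)>0}\left(\frac{Q_t(y)}{Q_0(y)}\right)^{Q_0(y)}. $$
Thus $\phi(t)$ is the mutual information across the channel for a Bernoulli$(t)$
input, and $\phi(0)=\phi(1)=0$. For $0<t<1$,
$$ \phi(t)-t\phi'(t) = -\sum_y Q_0(y)\log Q_t(y)-H(Q_0) = -\log G(t), $$
so $\phi(t)/t$ has derivative $t^{-2}\log G(t)$.

Let $a=\p(X=1|U=1)$. Since $U=0$ forces $X=0$, we have $\p(U=1)=p/a$ and
$p\leq a\leq 1$. Hence $I(X;Y|U)=p\,\phi(a)/a$ and
$I(U;Y)=\phi(p)-p\,\phi(a)/a$, that is,
\begin{equation}
\label{eq:int}
I(U;Y)=p\int_p^a \frac{-\log G(t)}{t^2}\,dt, \qquad
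I(X;Y|U)=p\int_a^1 \frac{-\log G(t)}{t^2}\,dt.
\end{equation}
These formulas apply in particular to the output $Z_\epsilon$, whose function $G$
is the straight line $1-\epsilon t$.

In general $G$ is concave, being a weighted geometric mean of nonnegative affine
functions. Also $1-t\leq G(t)\leq 1$, by $Q_t\geq(1-t)Q_0$ and the AM--GM
inequality. So we can choose $\epsilon\in[0,1]$ with $G(a)=1-\epsilon a$. The line
$1-\epsilon t$ then meets $G$ at $0$ and at $a$, and concavity gives
$$ G(t)\geq 1-\epsilon t \ \text{ on } [0,a], \qquad
   G(t)\leq 1-\epsilon t \ \text{ on } [a,1]. $$
Inserting these bounds in \eqref{eq:int} gives the two inequalities.
\end{proof}

When $X=U\land V$ we have both $X\leq U$ and $X\leq V$. Claim~\ref{cl:z} supplies
a parameter $\epsilon$ for $(U,Y_1)$ and a parameter $\delta$ for $(V,Y_2)$. The
theorem is symmetric in these two pairs, so assume $\epsilon\leq\delta$. Then
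\begin{align*}
I(U;Y_1) &\leq I(U;Z_\epsilon) && \text{(Claim~\ref{cl:z}, first inequality)}\\
 &\leq I(U;Z_\delta) && \text{(degradedness)}\\
 &\leq I(U;V)+I(U;Z_\delta|V) && \text{(chain rule)}\\
 &\leq I(U;V)+I(X;Z_\delta|V) && \text{(data processing)}\\
 &\leq I(U;V)+I(X;Y_2|V) && \text{(Claim~\ref{cl:z}, second inequality).}
\end{align*}
Therefore $F\leq I(V;Y_2)+I(X;Y_2|V)=I(X;Y_2)$.

\begin{remark}
Comparison with extremal channels is a familiar device. In \cite{gnsw10}, binary
input channels with symmetric outputs are compared with binary symmetric and
erasure channels, and in \cite{gon22} fictitious receivers are used to derive
outer bounds. We have not seen Claim~\ref{cl:z}, or this use of Z-channels, in
earlier work.
\end{remark}

\subsection{Case 2: $X=U\oplus V$}

Here $V=U\oplus X$, so the joint distribution of all the variables is an affine
function of the point
$$ \big(\p(U=1|X=0),\ \p(U=1|X=1)\big)\in[0,1]^2. $$
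By the concavity of conditional entropy,
$$ I(U;Y_1)+I(V;Y_2)=H(Y_1)+H(Y_2)-H(Y_1|U)-H(Y_2|V) $$
is convex on this square, and so is largest at a corner. At a corner $U$ is one of
$0$, $1$, $X$, $1-X$, so either $U$ or $V$ is constant. By data processing, the
value there is at most $\max\{I(X;Y_1),I(X;Y_2)\}$. Hence on the whole square
\begin{equation}
\label{eq:xor}
F\leq I(U;Y_1)+I(V;Y_2)\leq\max\{I(X;Y_1),I(X;Y_2)\}.
\end{equation}
By Claim~\ref{cl:card} and Observation~\ref{ob:cases}, Theorem~\ref{th:main} is
proved. \qed

\begin{remark}
The second inequality in \eqref{eq:xor} is due to Gohari, Nair and Anantharam
\cite{gna12}, who obtained it by bounding two contraction coefficients.
\end{remark}

\section{Sum-rate evaluation of the inner bound for BSSC}

We recall how the theorem gives the sum rate found in \cite{naw08,jon09}. Let $h$
be the binary entropy function and put $c(t)=h(t/2)-t$. On the BSSC, a
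Bernoulli$(t)$ input has $I(X;Y_1)=c(1-t)$ and $I(X;Y_2)=c(t)$. Let
$d=\max_t |c(t)-c(1-t)|$ and $T=\p(X=1|W)$. In Bound~\ref{bd:inner}, bound the
minimum by the average and apply Theorem~\ref{th:main} for each value of $W$:
\begin{align*}
R_1+R_2 &\leq \tfrac12\big(I(W;Y_1)+I(W;Y_2)\big)+\e\max\{c(T),c(1-T)\}\\
 &= \tfrac12\big(I(X;Y_1)+I(X;Y_2)\big)+\tfrac12\,\e\,|c(T)-c(1-T)|
 \;\leq\; c(\tfrac12)+\tfrac d2 .
\end{align*}
The last step uses the concavity of $c$.

To attain this value, let $W$ be a fair bit that selects $T=t^*$ or $T=1-t^*$,
where $t^*$ attains $d$. Given $W$, set the auxiliary variable of the receiver
with the larger mutual information equal to $X$, and make the other one constant.
By symmetry $I(W;Y_1)=I(W;Y_2)$, so every step above is tight, and the bounds on
$R_1$ and $R_2$ add up to at least this value. With $d=0.1007\ldots$, as computed
in \cite{jon09}, the largest sum rate is $0.3616\ldots$.

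\section*{Conclusion}

The inequality of Jog and Nair, together with its extension to all binary input
channels, follows from convexity and one comparison of channels. When
$X=U\land V$, each receiver enters only through a concave function $G$, and the
chords of $G$ from $t=0$ correspond to Z-channels. This turns the one hard case
into the usual argument for a degraded broadcast channel.

\end{document}
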